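\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title[Which max-ent functionals occur?]{Characterising the maximum entropy functionals of path-dependent processes at regular scales, with P\'olya urns that generate generalised entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum entropy principle extends to a path-dependent process if the log-probability of a histogram, divided by a scale $\phi(N)$, converges to a functional $\psi$. Such functionals have been computed for individual processes, and they need not obey the Shannon--Khinchin axioms. Here we solve the inverse problem. For finitely many states and unbounded, regularly growing scales we determine all pairs $(\phi,\psi)$ that occur. For scales with exponent $c>0$, such as $N^c$, a single monotonicity condition is necessary and sufficient. For slower scales the answer changes at $\log\log N$. Above this scale every strict local maximum is global, at it the depth of metastable maxima has a sharp bound, and below it every normalised upper semicontinuous functional occurs. For $c>0$, a continuous entropy can be combined with every linear bias if and only if it is concave and $c\leq1$. We then consider time-homogeneous urns with a continuous positive update rule and $a$ initial balls per colour. At a scale $\phi=o(N)$ with $c>0$, such an urn can generate a given smooth, strictly concave entropy $\sum_ig(p_i)$ if and only if $\phi(N)\sim N/g'(a/N)$. An explicit P\'olya urn with innovation does so. This derives the Tsallis entropies of index $0<c<1$, and the Hanel--Thurner scaling law, from microscopic update rules.
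\end{abstract}

\section{Introduction}

Boltzmann's principle computes an entropy from probabilities. In 1910 Einstein used it in the opposite direction, and inferred the probabilities of fluctuations from a given entropy \cite{Einstein}. For a system that unfolds in time, this reverse reading raises a question of consistency. The histogram after $N+1$ observations has to grow out of the histogram after $N$ observations. If an entropy is proposed, is there any process whose histograms have the probabilities that it prescribes?

For independent draws from $W$ states with priors $q$ the answer is classical. The probability $P(k|N)$ of the histogram $k=Np$ satisfies
\begin{equation}
\log P(k|N)=b_N+\phi(N)\left[\psi(p)+o(1)\right],
\label{boltzmann}
\end{equation}
where $b_N$ does not depend on $k$, $\phi(N)=N$, and $-\psi(p)=\sum_ip_i\log(p_i/q_i)$ is the Kullback--Leibler divergence. Hanel, Thurner and Gell-Mann \cite{HTG} proposed to define entropy beyond independence in the same way. From deformed multinomial factors they obtained scales $\phi(N)=N^c$ and generalised entropies $\sum_ig(p_i)$. These entropies, which include that of Tsallis \cite{Tsallis}, had been classified axiomatically by the scaling of $g$ near zero \cite{HT}; see \cite{Korbel} for a recent review.

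Hanel, Corominas-Murtra and Thurner \cite{HCT} carried out the programme for the P\'olya urn, starting from its update rule. They found $\phi=1$ and the entropy $-\sum_i\log p_i$, which violates at least two of the four Shannon--Khinchin axioms \cite{Khinchin}. They suggested that the axioms are too restrictive for path-dependent processes, and that the class of useful functionals is larger than expected. This leaves two questions. What is that class? And which of its members come from simple microscopic rules?

We answer the first question for all unbounded scales that are regular in the sense of section \ref{general}. Theorem \ref{main} gives a necessary and sufficient condition on $(\phi,\psi)$, with no assumption on the process except that $W$ is finite. The condition depends on the scale, and it disappears below $\log\log N$. Theorem \ref{concave} treats continuous entropies that are to be used with arbitrary linear biases, at scales of exponent $c>0$. For these, concavity and $c\leq1$ are the only requirements.

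Theorem \ref{urn} answers the second question for smooth, strictly concave entropies $\sum_ig(p_i)$ at scales $\phi=o(N)$ of exponent $c>0$. It concerns urns whose update probabilities are positive, continuous functions of the current composition alone. Such an urn can produce the entropy exactly when the scale matches the behaviour of $g$ near zero, and we give the update rule in closed form.

Mathematically, equation (\ref{boltzmann}) is a large deviation principle \cite{DZ}, and most earlier work goes from a process to its functional. Exchangeable processes were treated in \cite{Dinwoodie}. The urns of Theorem \ref{urn} go back to Hill, Lane and Sudderth \cite{HLS}. For two colours and $\phi=N$, Franchini \cite{Franchini} found their large deviations, together with a differential equation that links them to the update rule. Limit theorems for non-linear P\'olya urns are given in \cite{GG}. Tsallis-type divergences appear as rate functions in \cite{Ruiz,Suyari}, but with a deformed logarithm in place of the ordinary one in equation (\ref{boltzmann}). An inverse problem of similar spirit, for the pressure function of a shift, was solved in \cite{KQ}.

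Three of the ideas used below come from other settings. The condition for $c>0$ is a viability condition in the sense of Nagumo, see \cite{Aubin}. The threshold $\log\log N$ is an analogue of Hajek's critical cooling schedule for simulated annealing \cite{Hajek}, with $\log N$ as time and $\phi$ as inverse temperature. Finally, our urns produce rare histograms by waiting at the boundary of the simplex. This mechanism is known from diffusions with non-Lipschitz drift \cite{GHR} and from sublinear preferential attachment \cite{DM}.

\section{Max-ent functionals of general processes}
\label{general}

A {\em process} is any random sequence $X_1,X_2,\dots$ of colours in $\{1,\dots,W\}$, with $W\geq2$. Its histogram after $N$ steps is $K_N$, and $P(k|N)=\Prob(K_N=k)$. The relative frequencies $L_N=K_N/N$ lie in the probability simplex $\Delta$. We write $|\cdot|$ for the $\ell^1$ norm and $e_i$ for the unit vectors. Every process has the same $P(k|N)$ as the urn with update rule $p(i|k)=\Prob(X_{N+1}=i\,|\,K_N=k)$, by induction on $N$. One may therefore think of urns throughout.

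A {\em scale} is a positive, non-decreasing, unbounded function $\phi$ with the following regularity. There is an exponent $c\in[0,\infty)$ such that $\phi(tN)/\phi(N)\to t^c$ for all $t>0$. The limit
\begin{equation}
D=\lim_{N\to\infty}\frac{\log\log N}{\phi(N)}\in[0,\infty]
\end{equation}
exists, and if $D>0$ then $\phi(N^2)\sim\phi(N)$. For $c>0$ one automatically has $D=0$. Examples are $N^c$, $N/\log N$, $\log N$ and $(\log\log N)^\beta$ with $\beta>0$.

Let $\psi:\Delta\to[-\infty,0]$ be upper semicontinuous with $\max\psi=0$, and write $I=-\psi$ for the divergence. We call $\psi$ the {\em max-ent functional} of a process at scale $\phi$ if, for all closed $A\subset\Delta$ and open $O\subset\Delta$,
\begin{eqnarray}
\limsup_{N\to\infty}\frac{1}{\phi(N)}\log\Prob(L_N\in A)\leq-\inf_AI\,,\label{upper}\\
\liminf_{N\to\infty}\frac{1}{\phi(N)}\log\Prob(L_N\in O)\geq-\inf_OI\,.\label{lower}
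\end{eqnarray}
If equation (\ref{boltzmann}) holds uniformly with a finite continuous $\psi$, these bounds follow, because every non-empty open set contains a positive fraction of all histograms.

A {\em path} is a map $\gamma$ from an interval into $[0,\infty)^W$ with non-decreasing coordinates and $|\gamma(t)|=t$. Paths are the continuum limits of growing histograms, and they are $1$-Lipschitz. We call $\gamma(t)/t$ the {\em direction} of the path at time $t$.

\begin{theorem}\label{main}
Let $\phi$ be a scale, and let $\psi=-I$ be upper semicontinuous with $\max\psi=0$. Some process has the max-ent functional $\psi$ at scale $\phi$ if and only if the condition of the relevant scenario holds.

\smallskip\noindent{\rm(A)} For $c>0$: for every $p\in\Delta$ there is a path $\gamma$ on $[1,\infty)$ with $\gamma(1)=p$ and
\begin{equation}
t^c\,I\left(\gamma(t)/t\right)\leq I(p)\qquad\mbox{for all }t\geq1\,.
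\label{condA}
\end{equation}

\noindent{\rm(B)} For $c=0$ and $D<\infty$: for every $p\in\Delta$, the connected component of $p$ in $\{I\leq I(p)+D\}$ contains a zero of $I$.

\smallskip\noindent{\rm(C)} For $D=\infty$: there is no condition.

\smallskip\noindent If the condition holds and $\psi$ is finite and continuous, the process can be chosen so that, uniformly over all histograms,
\begin{equation}
P(k|N)=N^{-(W-1)}\exp\left\{\phi(N)\left[\psi(k/N)+o(1)\right]\right\}.
\label{local}
\end{equation}
\end{theorem}

Scenario (A) says that every histogram has a continuation along which the total divergence
\[
\Phi(x)=|x|^cI(x/|x|)
\]
never exceeds its present value. Where $I$ is differentiable, $\partial_i\Phi(x)=|x|^{c-1}\mu_i(x/|x|)$, with
\begin{equation}
\mu_i(p)=c\,I(p)+\nabla I(p)\cdot(e_i-p)\,.
\label{mu}
\end{equation}
If $I$ is $C^1$ on the closed simplex, then (A) is equivalent to
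\begin{equation}
\min_i\mu_i(p)\leq0\qquad\mbox{for all }p\in\Delta\,.
\label{diffA}
\end{equation}
Indeed, any path from $p$ has $\Phi(\gamma(t))-\Phi(p)\geq(t-1)\min_i\mu_i(p)+o(t-1)$, which gives necessity. Conversely, start at $p$ and take steps $\eta e_i$, each time choosing $i$ with $\partial_i\Phi\leq0$. On bounded time intervals the total increase of $\Phi$ tends to zero with $\eta$, and any limit of these polygons satisfies (\ref{condA}).

\subsection{Necessity of the conditions}

Assume (\ref{upper}) and (\ref{lower}). The conditions are trivial at points with $I(p)=\infty$, so fix $p$ with $\ell=I(p)<\infty$.

\medskip\noindent{\em Scenario (A).}
Take $\eta>0$ and a finite set of rational times $t>1$. Let $A_t$ be the closed set of points at distance at least $\eta$ from $\{I\leq(\ell+\eta)t^{-c}\}$. Then
\[
\Prob(L_{\lfloor tN\rfloor}\in A_t)\leq e^{-(\ell+\eta+o(1))\phi(N)},\qquad
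\Prob(|L_N-p|<\eta)\geq e^{-(\ell+o(1))\phi(N)}.
\]
Hence for large $N$ some realisation has $|L_N-p|<\eta$ and $L_{\lfloor tN\rfloor}\notin A_t$ for all the chosen $t$. By linear interpolation it defines a path $t\mapsto K_{tN}/N$. Now let $\eta\to0$ and $N\to\infty$, and let the finite sets exhaust the rationals in $(1,\infty)$. By the Arzel\`a--Ascoli theorem a subsequence of these paths converges to a path $\gamma$ with $\gamma(1)=p$. Lower semicontinuity of $I$ gives (\ref{condA}), first for rational $t$ and then for all $t$.

\medskip\noindent{\em Scenario (B).}
Suppose that the condition fails at $p$. The components of $p$ in the sets $\{I\leq\ell+D+\eta\}$, $\eta>0$, are nested, compact and connected, so their intersection is connected. Hence one of them contains no zero of $I$. Fix this $\eta$ and put $h=\ell+D+\eta$. In a compact metric space each component is an intersection of sets that are both open and closed. So $\{I\leq h\}$ splits into disjoint compact sets $A_1$ and $A_2$, where $p\in A_1$ and $A_2$ contains all zeros.

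Let $3r=\dist(A_1,A_2)$, and define the barrier $B=\{y\in\Delta:r\leq\dist(y,A_1)\leq2r\}$. Then $\inf_BI>h$. Moreover $I$ has a positive infimum on $\{\dist(\cdot,A_1)\leq2r\}$, so the probability that $L_n$ lies in this set tends to zero. Therefore almost every realisation with $|L_N-p|<r$ later crosses $B$. Since $|L_{n+1}-L_n|\leq2/n$, a crossing requires
\[
r\leq\frac2N+\sum_{n\geq N}\frac2n\,{\bf1}\{L_n\in B\}\,.
\]
Taking expectations, we find for large $N$
\[
\frac r4\,\Prob(|L_N-p|<r)\leq\sum_{n\geq N}\frac{e^{-h\phi(n)}}{n}
\leq e^{-(\ell+\eta/2)\phi(N)}\sum_{n\geq1}\frac{e^{-(D+\eta/2)\phi(n)}}{n}\,.
\]
The last series converges, because $(D+\eta/2)\phi(n)\geq\beta\log\log n$ for some $\beta>1$ and all large $n$. This contradicts (\ref{lower}).

\subsection{Construction of the process}

Every path $\gamma$ on $[0,\infty)$ can be {\em rounded} to a sequence of colours. Given the histogram $k(N)$, add the first colour $i$ with $k_i(N)<\gamma_i(N+1)$. Such a colour exists because $|k(N)|<|\gamma(N+1)|$. By induction $k_i(N)\leq\lceil\gamma_i(N)\rceil$ for all $i$, and consequently $|k(N)-\gamma(N)|\leq2W$.

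The next lemma reduces the construction to one point at a time.

\begin{lemma}\label{mix}
Suppose that for each $p$ with $I(p)<\infty$ there is a process that satisfies (\ref{upper}) for all closed sets, and
\begin{equation}
\Prob\left(K_{N,i}\leq\lceil Np_i\rceil\mbox{ for all }i\right)\geq e^{-\phi(N)I(p)}\qquad\mbox{for all }N\geq1\,.
\label{ray}
\end{equation}
Then a countable mixture of these processes has the max-ent functional $\psi$.
\end{lemma}

\pf
Choose points $p^1,p^2,\dots$ in $\{I<\infty\}$, including all its rational points, such that the pairs $(p^j,I(p^j))$ are dense in the graph of $I$ over this set. Let $\Prob_j$ be the process for $p^j$. Enumerate the closed balls with rational centre and radius as $A_1,A_2,\dots$, and put $h_{mj}=\min(\inf_{A_m}I,j)-1/j$. Choose $N_j$ such that
\[
\Prob_j(L_N\in A_m)\leq e^{-h_{mj}\phi(N)}\qquad\mbox{for }N\geq N_j\mbox{ and }m\leq j\,.
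\]
Give $\Prob_j$ the weight $w_j=C2^{-j}e^{-j\phi(N_j)}$, where $C$ normalises the weights. Then $w_j\Prob_j(L_N\in A_m)\leq C2^{-j}e^{-h_{mj}\phi(N)}$ for $j\geq m$ and {\em all} $N$.

For any $J\geq m$, the terms with $j\geq J$ thus sum to at most $Ce^{-h_{mJ}\phi(N)}$. The finitely many other terms obey (\ref{upper}). Letting $J\to\infty$ proves (\ref{upper}) for the mixture and each $A_m$. Compactness and lower semicontinuity extend it to all closed sets. Finally, the event in (\ref{ray}) implies $|L_N-p|\leq2W/N$, so (\ref{lower}) follows from the choice of the $p^j$.
\epf

It remains to construct the process for a given $p$. If $I(p)=0$, round the path $tp$. Otherwise let $\ell=I(p)\in(0,\infty)$, and let $T_0\geq1$ be a random integer with
\[
\Prob(T_0>N)=e^{-\ell\phi(N)},\qquad N=1,2,\dots
\]
We round a random path that equals $tp$ up to a time $T\geq T_0$ and then escapes. This guarantees (\ref{ray}). The escape has to be arranged so that (\ref{upper}) holds.

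\medskip\noindent{\em Scenario (A).}
Take $T=T_0$ and follow $T\gamma(t/T)$ for $t\geq T$, with $\gamma$ from (\ref{condA}). Let $A$ be closed with $\inf_AI>h>0$. Then $I>h$ on a neighbourhood of $A$. For large $N$, the event $L_N\in A$ therefore forces $I>h$ at the direction of the path at time $N$. If $T\geq N$ this means $\ell>h$. If $T<N$ it implies $\ell(T/N)^c>h$. In both cases $T>N(h/\ell)^{1/c}$, which has probability $e^{-(h+o(1))\phi(N)}$. This proves (\ref{upper}).

\medskip\noindent{\em Scenarios (B) and (C).}
Let $\Gamma$ be the component of $p$ in $\{I\leq\ell+D\}$, so that $\Gamma=\Delta$ if $D=\infty$. Let $z\in\Gamma$ be a zero of $I$. For each integer $m\geq1$, connectedness gives points $p=y_0,\dots,y_r=z$ in $\Gamma$ with $|y_j-y_{j-1}|\leq1/m$. Let the path $\gamma_m$ start at $\gamma_m(1)=p$, move with velocity $y_j$ during $[2^{j-1},2^j]$, and move with velocity $z$ after time $2^r$.

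By induction, the direction of $\gamma_m$ at time $2^j$ is within $1/m$ of $y_j$. So the direction is always within $2/m$ of $\Gamma$. Moreover, there is a non-decreasing sequence $R_m\geq1$ with
\begin{equation}
|\gamma_m(t)/t-z|\leq\frac{R_m}{mt}\qquad\mbox{for }t\geq R_m\,.
\label{arrive}
\end{equation}
Since $c=0$, we can choose a non-decreasing function $m(\cdot)\to\infty$ so slowly that $R(N)=R_{m(N)}$ satisfies $R(N)\leq\log N$ for large $N$, and $\phi(\lfloor N/R(N)\rfloor)\sim\phi(N)$. For $t\geq T$ follow $T\gamma_{m(T)}(t/T)$. At time $N$ there are three possibilities.

\begin{itemize}
\item[(i)] $T>N$. The direction is $p$.
\item[(ii)] $N/R(N)<T\leq N$. The direction is within $o(1)$ of $\Gamma$, uniformly in $T$.
\item[(iii)] $T\leq N/R(N)$. By (\ref{arrive}) the direction is within $TR(T)/(Nm(T))$ of $z$. This is at most $1/m(T)$, and it tends to zero for bounded $T$. So it is $o(1)$ uniformly in $T$.
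\end{itemize}

Since $I(p)=\ell$, $I\leq\ell+D$ on $\Gamma$, and $I(z)=0$, the bound (\ref{upper}) follows once
\begin{equation}
\limsup_N\frac{\log\Prob({\rm i})}{\phi(N)}\leq-\ell\,,\qquad
\limsup_N\frac{\log\Prob({\rm ii})}{\phi(N)}\leq-\ell-D\,.
\label{cases}
\end{equation}
For $D=0$ this holds with $T=T_0$. For $D>0$ we spread out the escape time by taking $T=T_0^{\,U}$, with $U$ independent and uniform on $[1,2]$. For large $N$, both (i) and (ii) imply $T_0>N^{1/4}$. This has probability $e^{-(\ell+o(1))\phi(N)}$, because $\phi(N^2)\sim\phi(N)$. Given such a $T_0$, case (ii) confines $U$ to an interval of length
\[
\frac{\log R(N)}{\log T_0}\leq\frac{4\log\log N}{\log N}=e^{-(1+o(1))\log\log N}.
\]
This gives (\ref{cases}), also for $D=\infty$.

\medskip\noindent{\em Individual histograms.}
Let $I$ be finite and continuous, and let $K'$ denote the histograms of the mixture in Lemma \ref{mix}. We smooth this mixture with an independent classical P\'olya urn that starts with one ball of each colour. After $m$ steps, the histogram of that urn is uniform on its ${m+W-1\choose W-1}$ possible values. Interleave the two processes deterministically, giving $m=m_N$ of the first $N$ steps to the urn. Then
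\begin{equation}
P(k|N)={m+W-1\choose W-1}^{-1}\Prob(K'_{N-m}\leq k)\,,
\label{smooth}
\end{equation}
where vectors are compared coordinatewise.

Put $M=\lceil WN/m\rceil$. We let $m/N\to0$ so slowly that $\log M=o(\phi(N))$, and that all rational points with denominator at most $M$ have weight at least $e^{-o(\phi(N))}$ in the mixture. The binomial coefficient in (\ref{smooth}) is then $N^{W-1}e^{o(\phi(N))}$.

Every $y\in\Delta$ with $(N-m)y\leq k$ has $|y-k/N|\leq2m/N$. Covering $\Delta$ by finitely many small balls and using (\ref{upper}), we see that the probability in (\ref{smooth}) is at most $e^{-\phi(N)[I(k/N)+o(1)]}$, uniformly in $k$. On the other hand,
\[
\sum_i\left\lfloor\frac{Mk_i}{N-m}\right\rfloor\geq M+\frac{Mm}{N}-W\geq M\,.
\]
So some $p\in\Delta$ with denominator $M$ satisfies $(N-m)p\leq k$. Equation (\ref{ray}) for this $p$ gives the matching lower bound. This proves (\ref{local}) and completes the proof of Theorem \ref{main}.
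\epf

\subsection{Entropies that admit every linear bias}

In applications one entropy $S$ is combined with many cross-entropy terms $\ep\cdot p=\sum_i\ep_ip_i$. Write
\[
I_\ep(p)=\max_{y\in\Delta}\left[S(y)-\ep\cdot y\right]-\left[S(p)-\ep\cdot p\right].
\]

\begin{theorem}\label{concave}
Let $S:\Delta\to\mathbb{R}$ be continuous, and let $\phi$ be a scale with $c>0$. Then each of the functionals $-I_\ep$, $\ep\in\mathbb{R}^W$, is the max-ent functional of some process at scale $\phi$ if and only if $S$ is concave and $c\leq1$.
\end{theorem}

\pf
Let $S$ be concave, $c\leq1$ and $I_\ep(q)=0$. The path $\gamma(t)=p+(t-1)q$ has $I_\ep(\gamma(t)/t)\leq I_\ep(p)/t$, so (\ref{condA}) holds.

Conversely, assume (\ref{condA}) for all $\ep$. Fix $\bar p\in\Delta$ and $M>0$. Let $p$ maximise $S(y)-M\|y-\bar p\|^2$ on $\Delta$, where $\|\cdot\|$ is the Euclidean norm. With $\ep=2M(p-\bar p)$, maximality reads
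\[
I_\ep(y)\geq I_\ep(p)-M\|y-p\|^2\qquad\mbox{for all }y\in\Delta\,.
\]
A path from $p$ has $\|\gamma(t)/t-p\|\leq2(t-1)$. So (\ref{condA}) gives $(1-t^{-c})I_\ep(p)\leq4M(t-1)^2$, and letting $t\downarrow1$ shows that $I_\ep(p)=0$. Thus $S(y)\leq S(p)+\ep\cdot(y-p)$ for all $y$. For any convex combination $\bar p=\sum_j\lambda_jy_j$ we obtain
\[
\sum_j\lambda_jS(y_j)\leq S(p)-2M\|p-\bar p\|^2\leq S(p)\,.
\]
As $M\to\infty$ we have $p\to\bar p$. Hence $S$ is concave.

Finally take $\ep=Me_1$. Then $|I_\ep(y)-My_1|\leq\omega$, where $\omega=\max S-\min S$. A path from $e_1$ has $\gamma_1(2)\geq1$, so (\ref{condA}) gives $2^c(M/2-\omega)\leq M+\omega$. Letting $M\to\infty$ yields $c\leq1$.
\epf

\section{Max-ent functionals for autonomous P\'olya urns}

The update rules behind Theorem \ref{main} depend explicitly on time. We now ask what is possible without a clock. An {\em autonomous urn} starts with $a\geq1$ balls of each colour. When its composition is $p$, it receives one ball of colour $i$ with probability $F_i(p)$. Here $F$ is a continuous map from the open simplex $\Delta^\circ$ to itself. The classical P\'olya urn is the case $F(p)=p$.

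Let $g$ be continuous and strictly concave on $[0,1]$, and $C^1$ on $(0,1]$, with $g(0)=0$. Let $V$ be a convex $C^1$ function on $\mathbb{R}^W$, for instance $\ep\cdot p$ plus a constant. We consider
\begin{equation}
\psi(p)=-I(p)=\sum_{i=1}^Wg(p_i)-V(p)\,,\qquad\max_\Delta\psi=0\,,
\label{trace}
\end{equation}
and denote its unique maximiser by $q$.

\begin{theorem}\label{urn}
Let $\phi$ be a scale with $c>0$ and $\phi(N)=o(N)$. Some autonomous urn with $a$ initial balls per colour has the max-ent functional (\ref{trace}) at scale $\phi$ if and only if
\begin{equation}
\lim_{N\to\infty}\frac{\phi(N)\,g'(a/N)}{N}=1\,.
\label{law}
\end{equation}
In that case the functional is generated by the rule
\begin{equation}
F(p)=\left(1-\nu(p)\right)p+\nu(p)\,q\,,\qquad
\nu(p)=\frac{c\,I(p)}{\nabla I(p)\cdot(p-q)}\,,
\label{rule}
\end{equation}
with $\nu(q)=0$. For $W=2$ no other autonomous rule generates it.
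\end{theorem}

The rule (\ref{rule}) is a P\'olya urn with innovation, in the spirit of Simon's model \cite{Simon}. With probability $1-\nu$ it copies a ball drawn from the urn, and with probability $\nu$ it draws a colour from the prior $q$.

In the proof we count time by the number $n\geq aW$ of balls. Let $x_n$ be the content of the urn, $\pi_n=x_n/n$ its composition, and $i_n$ the next colour added. Since $|\pi_n-L_{n-aW}|=O(1/n)$, we may use $\pi_N$ in place of $L_N$ in (\ref{upper}) and (\ref{lower}).

We use the following standard facts on regular variation \cite{BGT}. Our hypotheses imply $c\leq1$ and $\log N=o(\phi(N))$. The convergence $\phi(tN)/\phi(N)\to t^c$ is locally uniform in $t>0$. Karamata's theorem gives
\begin{equation}
\sum_{n\leq N}\frac{\phi(n)}{n}\sim\frac{\phi(N)}{c}\,.
\label{karamata}
\end{equation}
Conversely, by the monotone density theorem, a monotone sequence $h$ with $\sum_{n\leq N}h(n)\sim\phi(N)/c$ satisfies $h(N)\sim\phi(N)/N$.

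\subsection{A conservation law}

Concavity gives $yg'(1)\leq yg'(y)\leq g(y)$, so $yg'(y)\to0$ as $y\to0$. The functions in (\ref{mu}) therefore have the form
\begin{equation}
\mu_i(p)=u_i(p)-g'(p_i)\,,
\label{split}
\end{equation}
with $u_i$ continuous on the closed simplex. Both directions of the proof rest on the identity
\begin{equation}
\sum_iF_i(p)\,\mu_i(p)=0\qquad\mbox{for all }p\in\Delta^\circ.
\label{conserve}
\end{equation}
It says that the mean motion of the urn conserves $\Phi$.

\begin{lemma}\label{mart}
Assume (\ref{conserve}). Fix $0<\delta<1$ and $s>0$. Put $M=\lceil\delta N\rceil$ and
\[
Y_N=I(\pi_N)-\left(\frac MN\right)^cI(\pi_M)\,,\qquad
\Lambda_N=\frac{\phi(N)}{N}\max_{M\leq n<N}\left(\frac nN\right)^{c-1}g'\left(\frac an\right).
\]
Then the following hold uniformly in $x_M$.

\noindent{\rm(a)} $\Ex[Y_N^2\,|\,x_M]\to0$.

\noindent{\rm(b)} Along any sequence of $N$ with $\limsup s\Lambda_N<1$, one has $\Ex[e^{s\phi(N)Y_N}\,|\,x_M]\leq e^{o(\phi(N))}$.
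\end{lemma}

\pf
Note that $Y_N=\Phi(x_N/N)-\Phi(x_M/N)$. For $M\leq n<N$ put
\[
\zeta_n=N^{-1}\partial_{i_n}\Phi(x_n/N)\,.
\]
By (\ref{conserve}) these are martingale differences. We first estimate them uniformly over all sequences of colours.

Fix $0<\rho<1$, and call a step {\em marginal} if the colour added has fewer than $\rho N$ balls. The function $G=1+g'-g'(1)$ is positive, decreasing and integrable on $(0,1]$. By (\ref{split}), on the segment from $x_n/N$ to $x_{n+1}/N$ we have $|\partial_{i_n}\Phi|\leq C\,G(x_{n,i_n}/N)$, with $C$ independent of $\rho$. Each colour leaves each count at most once. So the marginal steps contribute at most
\[
\omega(\rho)=CW\int_0^\rho G(y)\,dy
\]
to $\sum_n|\zeta_n|$, and at most the same to the total variation of $\Phi(x_n/N)$. Here $\omega(\rho)\to0$ as $\rho\to0$.

By (\ref{split}), $\partial_i\Phi$ is bounded and uniformly continuous on $\{x:\delta\leq|x|\leq1,\ x_i\geq\rho\}$. Every other step therefore has $|\zeta_n|\leq C_\rho/N$, and $\zeta_n$ differs from the increment of $\Phi$ by $o(1/N)$. Let $N\to\infty$ and then $\rho\to0$. With $\xi_n=s\phi(N)\zeta_n$ we obtain
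\begin{equation}
\sum_n\zeta_n=Y_N+o(1)\,,\quad\sum_n\zeta_n^2=o(1)\,,\quad
\sum_n\min(|\xi_n|,\xi_n^2)=o(\phi(N))\,.
\label{pathwise}
\end{equation}
For the last estimate, the sum is at most $s\phi(N)\omega(\rho)+s^2C_\rho^2\phi(N)^2/N$, and $\phi(N)=o(N)$.

The first two estimates give (a). For (b), every colour has at least $a$ balls, so (\ref{split}) gives $\xi_n\geq-s\Lambda_N-o(1)$. Hence $\xi_n\geq-\lambda$ for some $\lambda<1$ and all large $N$ in the sequence. The product $\prod_n(1+\xi_n)$ is thus positive, and its conditional mean is one. For $\xi\geq-\lambda$ one has $\xi-\log(1+\xi)\leq C_\lambda\min(|\xi|,\xi^2)$. So (\ref{pathwise}) yields $e^{s\phi(N)Y_N}\leq e^{o(\phi(N))}\prod_n(1+\xi_n)$, which proves (b).
\epf

\subsection{The urn with innovation generates the functional}

Assume (\ref{law}). Then $g'(0+)=\infty$, so $q\in\Delta^\circ$. Convexity gives $\nabla I(p)\cdot(p-q)\geq I(p)>0$ for $p\neq q$. Hence $0\leq\nu\leq c\leq1$, and (\ref{rule}) is a continuous map of $\Delta^\circ$ to itself. It satisfies (\ref{conserve}), because
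\[
\sum_iF_i\mu_i=cI+\nu\,\nabla I\cdot(q-p)=0\,.
\]

\noindent{\em Upper bound.}
By (\ref{law}), $\Lambda_N\to1$ for every $\delta$. For $s<1$, Lemma \ref{mart}(b) gives
\[
\Ex\,e^{s\phi(N)I(\pi_N)}\leq\exp\left\{\phi(N)\left[\delta^c\max I+o(1)\right]\right\}.
\]
Markov's inequality, followed by $\delta\downarrow0$ and $s\uparrow1$, proves (\ref{upper}).

\medskip\noindent{\em Lower bound.}
Since $I$ is continuous, it suffices to consider neighbourhoods of a point $p\in\Delta^\circ$ with $p\neq q$. Let $b$ be the point where the ray from $q$ through $p$ meets the boundary of $\Delta$. The function $I$ increases strictly along the segment from $q$ to $b$. Define $t\in(0,1)$ by $t^cI(b)=I(p)$, and let $J=\{i:b_i=0\}$. Fix $0<\delta<t$, and put $M_0=\lceil\delta N\rceil$ and $M=\lceil tN\rceil$. We keep the colours in $J$ from being drawn until time $M$, and then let the urn run freely.

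We shall use the estimate
\begin{equation}
\nabla I(y)\cdot(y-q)=\sum_iq_i\,g'(y_i)+O(1)\qquad\mbox{on }\Delta^\circ.
\label{denom}
\end{equation}
As long as no colour of $J$ has been drawn, (\ref{denom}) and (\ref{law}) give $\nu(\pi_n)\leq C\phi(n)/n\leq1/2$ for $n\geq n_0$. The constants $C$ and $n_0$ do not depend on $\delta$ or $N$.

\smallskip
{\em Up to time $M_0$.} Choose contents $y=y(N)$ with $|y|=M_0$, $y_i=a$ for $i\in J$, and $y/M_0\to b$. The classical P\'olya urn reaches $y$ with probability
\[
{M_0-1\choose aW-1}^{-1}\prod_i{y_i-1\choose a-1}\geq M_0^{-aW}.
\]
We compare the two urns step by step along each sequence leading to $y$. For $n<n_0$ we use $F_i(\pi_n)\geq q_i\pi_{n,i}$, and afterwards $F_i(\pi_n)\geq(1-\nu(\pi_n))\pi_{n,i}$. With (\ref{karamata}) this gives
\[
\Prob(x_{M_0}=y)\geq\exp\left\{-\phi(N)\left[2C\delta^c/c+o(1)\right]\right\}.
\]

{\em From $M_0$ to $M$.} Write $F_J=\sum_{i\in J}F_i$ and $q_J=\sum_{i\in J}q_i$. Let $\mathbb{Q}$ be the law of the urn that starts from $y$ and adds colour $i\notin J$ with probability $F_i/(1-F_J)$. For a sequence avoiding $J$, the true probability is its $\mathbb{Q}$-probability times $\prod_n(1-F_J(\pi_n))$.

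Under $\mathbb{Q}$ the law of $i_n$ differs from $\pi_n$ by $o(1)$, uniformly. So the increments $\pi_{n+1}-\pi_n=(e_{i_n}-\pi_n)/(n+1)$ have size $O(1/N)$ and conditional mean $o(1/N)$. By Doob's inequality there are $\eta_N\to0$ such that, with $\mathbb{Q}$-probability at least $1/2$, $|\pi_n-b|\leq\eta_N$ for all $M_0\leq n\leq M$. On this event (\ref{denom}) and (\ref{law}) give, uniformly in $n$,
\[
\nu(\pi_n)\sim\frac{c\,I(b)}{q_J\,g'(a/n)}\,,\qquad
F_J(\pi_n)=q_J\nu(\pi_n)+O(1/n)\sim c\,I(b)\,\frac{\phi(n)}{n}\,.
\]
By (\ref{karamata}), this stage has true probability at least $e^{-(I(b)+o(1))\phi(M)}=e^{-(I(p)+o(1))\phi(N)}$.

\smallskip
{\em From $M$ to $N$.} Start from any content with $|\pi_M-b|\leq\eta_N$; the limits below are uniform in this choice. Lemma \ref{mart}(a), with $t$ in place of $\delta$, shows that $I(\pi_N)\to t^cI(b)=I(p)$ in probability. Furthermore,
\[
\pi_{n+1}-q=\left(1-\frac{\nu(\pi_n)}{n+1}\right)(\pi_n-q)+\frac{e_{i_n}-F(\pi_n)}{n+1}\,.
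\]
Put $r_n=\prod_{M\leq m<n}\left(1-\nu(\pi_m)/(m+1)\right)$, which lies in $[t,1]$. Then $(\pi_n-q)/r_n$ is a martingale with increments $O(1/N)$. Hence $\pi_N-q-r_N(b-q)\to0$ in probability. So $\pi_N$ approaches the segment from $q$ to $b$, on which $I$ takes the value $I(p)$ only at $p$. We conclude that $\pi_N\to p$ in probability.

\smallskip
Multiplying the probabilities of the three stages and letting $\delta\downarrow0$ proves (\ref{lower}).

\subsection{The entropy determines the scale}

Now let an arbitrary autonomous urn have the max-ent functional (\ref{trace}) at scale $\phi$.

We first show that (\ref{conserve}) holds. Fix $p\in\Delta^\circ$ and $\eta>0$. Let $\sigma\neq0$ be small, of either sign, and put $N'=\lfloor(1+\sigma)N\rfloor$. If $|\pi_N-p|<\eta|\sigma|$, then $|F(\pi_n)-F(p)|\leq\eta$ for all $n$ between $N$ and $N'$, by continuity of $F$. By Azuma's inequality, the sum of $e_{i_n}-F(\pi_n)$ over these times has norm at most $\eta|\sigma|N$, except with a probability exponentially small in $N$. As $\phi=o(N)$, the bound (\ref{lower}) shows that the event
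\[
|(1+\sigma)\pi_{N'}-p-\sigma F(p)|\leq4\eta|\sigma|
\]
has probability at least $e^{-(I(p)+o(1))\phi(N)}$. By (\ref{upper}) at time $N'$, there must be a point $y$ with $|y-p-\sigma F(p)|\leq4\eta|\sigma|$ and $\Phi(y)\leq\Phi(p)$. Letting $\sigma\to0$ from both sides gives $|\sum_iF_i(p)\mu_i(p)|\leq4\eta\max_i|\mu_i(p)|$. Since $\eta$ is arbitrary, (\ref{conserve}) follows.

For $W=2$ we have $\mu_1(p)\neq\mu_2(p)$ unless $p=q$. So (\ref{conserve}) and continuity determine $F$, which proves the uniqueness statement.

Next we show that
\begin{equation}
\liminf_{N\to\infty}\frac{\phi(N)\,g'(a/N)}{N}\geq1\,.
\label{half}
\end{equation}
Otherwise this quotient is at most some $\lambda\in(0,1)$ along a subsequence. As $g'$ is decreasing, $\Lambda_N\leq\delta^{c-1}\lambda$ there. Choose $\delta<1<s$ with $s\delta^{c-1}\lambda<1$. Since $\phi(N)(M/N)^c\sim\phi(M)$, Lemma \ref{mart}(b) gives
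\[
\Ex\,e^{s\phi(N)I(\pi_N)}\leq e^{o(\phi(N))}\,\Ex\,e^{s\phi(M)I(\pi_M)}.
\]
Varadhan's lemma \cite{DZ} states that (\ref{upper}) and (\ref{lower}) imply $\phi(n)^{-1}\log\Ex\,e^{\phi(n)f(\pi_n)}\to\max(f-I)$ for continuous $f$. With $f=sI$ we obtain $(s-1)\max I\leq\delta^c(s-1)\max I$. This is impossible, because $\max I>0$.

By (\ref{half}), $g'(0+)=\infty$. So $q\in\Delta^\circ$ and $I(e_1)>0$. For $n$ at least some $n_0$, the numbers $h(n)=1/g'(a/n)$ are positive and decrease to zero. Put $H(N)=\sum_{n_0\leq n\leq N}h(n)$. Equations (\ref{half}) and (\ref{karamata}) give
\[
\limsup_N\,cH(N)/\phi(N)\leq1\,.
\]

For the opposite inequality, consider the winner-takes-all sequence, in which only colour $1$ is drawn. Along it $\mu_1(\pi_n)\to cI(e_1)$, because $(a/n)g'(a/n)\to0$. For $i\neq1$ we have $\mu_i(\pi_n)=-g'(a/n)+O(1)$. Equation (\ref{conserve}) then forces $1-F_1(\pi_n)\sim cI(e_1)h(n)$. Since $F_1>0$, the probability of this sequence up to time $N$ is
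\[
\exp\left\{-\left(cI(e_1)+o(1)\right)H(N)+O(1)\right\}.
\]
By (\ref{upper}) it is at most $e^{-(I(e_1)+o(1))\phi(N)}$. Hence $\liminf_NcH(N)/\phi(N)\geq1$.

Thus $H(N)\sim\phi(N)/c$, and the monotone density theorem gives $h(N)\sim\phi(N)/N$. This is (\ref{law}), and Theorem \ref{urn} is proved.
\epf

\subsection{Generalised entropies and their distribution functions}

Hanel and Thurner \cite{HT} classify entropies by the exponent in the scaling law $g(\lambda y)/g(y)\to\lambda^c$ as $y\to0$. By Karamata's theorem, equation (\ref{law}) implies this law, with the same $c$ as the scale, and
\begin{equation}
\phi(N)\sim\frac{a}{c\,g(a/N)}\,.
\label{HTlaw}
\end{equation}
Conversely, suppose that $g$ is as in (\ref{trace}), obeys the scaling law with $0<c\leq1$, and has $g'(0+)=\infty$. Then $yg'(y)\sim c\,g(y)$ by the monotone density theorem, so (\ref{HTlaw}) defines a scale that is $o(N)$ and satisfies (\ref{law}). Every such entropy is therefore generated by an autonomous urn. For the $(c,d)$-classes, $g(y)\sim{\rm const}\cdot y^c(\log1/y)^d$, the scale is proportional to $N^c/(\log N)^d$. This covers $0<c<1$ with any $d$, and $c=1$ with $d>0$.

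For Tsallis entropy, $g(y)=(y^c-y)/(1-c)$ with $0<c<1$, and constant $V$, we find
\begin{equation}
\nu(p)=\frac{W^{1-c}-\sum_ip_i^c}{\frac1W\sum_ip_i^{c-1}-\sum_ip_i^c}\,,\qquad
\phi(N)=\frac{1-c}{c}\,a^{1-c}N^c\,.
\label{tsallis}
\end{equation}
For the Kullback--Leibler divergence $I(p)=D_{\rm KL}(p\|q)$ with $q\in\Delta^\circ$, we find
\begin{equation}
\nu(p)=\frac{D_{\rm KL}(p\|q)}{D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)}\,,\qquad
\phi(N)=\frac{N}{\log N}\,.
\label{KL}
\end{equation}

For these urns, maximisation under constraints becomes a limit theorem. Take $V$ constant and condition on $\ep\cdot L_N\leq E$, where $E>\min_i\ep_i$. The constraint set is the closure of an open subset of $\Delta$, and $\sum_ig(p_i)$ has a unique maximiser $\hat p$ on it. By (\ref{upper}) and (\ref{lower}), $L_N\to\hat p$ in conditional probability. Since $g'(0+)=\infty$, the maximiser lies in $\Delta^\circ$, and $g'(\hat p_i)$ is an affine function of $\ep_i$. For the urn (\ref{tsallis}) this is the power law
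\[
\hat p_i=(\alpha+\beta\ep_i)^{-1/(1-c)},
\]
with constants $\alpha$ and $\beta\geq0$. For $\ep_i=i$ it is a Zipf--Mandelbrot rank distribution.

\section{Discussion}

A max-ent functional is restricted by one fact, that histograms grow by one observation at a time. For finite $W$ and regular unbounded scales, Theorem \ref{main} gives all consequences of this fact. Below $\log\log N$ there are none, in agreement with the expectation of \cite{HCT} that the class of functionals is very large. Above $\log\log N$, every strict local maximum must be global. For example, the low-temperature Curie--Weiss functional in a weak non-zero field is not the max-ent functional of any process at such scales, although it describes a sequence of equilibrium ensembles. At $\phi=\beta\log\log N$ it occurs exactly when the barrier protecting its metastable maximum is at most $1/\beta$.

For $c>0$, equation (\ref{diffA}) shows that every stationary point of a $C^1$ max-ent functional is a global maximum. Setting the gradient to zero then never produces a spurious maximum configuration. Theorem \ref{concave} shows that concavity and the range $c\leq1$, which are usually assumed, follow once the entropy is to work with all linear biases.

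The functional alone says little about the dynamics. By equation (\ref{KL}), even a self-reinforcing urn can have exactly the Kullback--Leibler divergence, and its path-dependence then shows in the scale. For the urns of Theorem \ref{urn}, however, scale and entropy are tied together. Equation (\ref{HTlaw}) identifies the effective number of degrees of freedom with the inverse entropy contribution of a colour that has never been drawn, up to a constant.

Our results do not cover bounded scales, such as that of the classical P\'olya urn, or a number of states that grows with $N$. For autonomous urns we have not treated the scale $\phi=N$, scales with $c=0$, or functionals that are not of the form (\ref{trace}).

\end{document}
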